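# LIMITS TO THE SEMIPARAMETRIC LEAST-SQUARES ESTIMATION OF A CUSP

Claude

*Autonomous unpublished manuscript*

A regression function whose first and second derivatives both jump at an unknown point is observed on an equally spaced design with normal errors. We study estimators that subtract a broken line of bounded slope and minimize a nonrandom, nonnegative quadratic form in the residuals. It is shown that none of them improves, in maximum mean squared error, on both the rate $n^{-2/5}$ for the location and the rate $n^{-1/5}$ for the change of slope. This is so even for piecewise quadratic functions, where other methods attain $n^{-1/2}$. For moving-average smoothers and a change of known sign, the rate for the location alone cannot be improved, and the best asymptotic mean squared error is found exactly.

*AMS Subject Classification:* Primary 62G20; Secondary 62G05.

*Key words and phrases:* Change-point, lower bound, optimal kernel, partial spline, saturation.

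## 1. Introduction.

This article asks how much can be gained by changing the smoother in the cusp estimator of Eubank and Speckman (1994). We work in their model, with normal errors. The observations are

$$z_j=g(t_j)+\varepsilon_j,\qquad t_j=j/n,\quad j=1,\dots,n, \tag{1}$$

where the $\varepsilon_j$ are independent $N(0,\sigma^2)$ and

$$g=\beta\phi_\tau+\Delta q_\tau+f_0,\qquad \phi_\tau(t)=(t-\tau)_+,\quad q_\tau(t)=\tfrac12(t-\tau)_+^2, \tag{2}$$

with $f_0\in C^2[0,1]$. Thus $g'$ jumps by $\beta$ at $\tau$, and $g''$ jumps by $\Delta$. The second jump is what separates this model from that of Müller (1992).

Eubank and Speckman choose $(\hat\beta,\hat\tau)$ so that a kernel smoother fits $z-\hat\beta\phi_{\hat\tau}$ as closely as possible. They obtain errors of order $n^{-2/5}$ for $\tau$ and $n^{-1/5}$ for $\beta$.

The minimax rates have since been determined. When $g-\beta\phi_\tau$ has smoothness $s$, the optimal rate for $\tau$ is $n^{-s/(2s+1)}$; see Goldenshluger, Tsybakov and Zeevi (2006) and Goldenshluger, Juditsky, Tsybakov and Zeevi (2008). Cheng and Raimondo (2008) and Bengs and Holzmann (2019) develop rate-optimal zero-crossing estimators. The lower bounds in this literature come from roughness of the nuisance function, and they weaken as $s$ grows. One might therefore expect a higher order kernel, a spline or some other linear smoother to speed up the least-squares estimator when the two pieces of $g$ are very smooth.

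We prove lower bounds that persist when the pieces are parabolas, provided $\Delta\ne0$. The first allows any nonrandom smoother matrix and any continuous penalty on a compact set of candidate parameters. It says that the two rates cannot both be improved in maximum mean squared error. The second concerns moving-average smoothers of any shape, with the sign of $\beta$ known. At each piecewise quadratic $g$ it gives

$$\liminf_{n\to\infty}n^{4/5}E(\hat\tau-\tau)^2\ \ge\ C_*:=\frac1{\beta^2}\left(\frac{81\pi^4\sigma^8\Delta^2}{80}\right)^{1/5}. \tag{3}$$

We construct kernels that come arbitrarily close to $C_*$. The rate in (3), with another constant, also limits estimators of Müller's type.

The closest earlier result that we know is a discussion in Goldenshluger, Tsybakov and Zeevi (2006, Section 5). By balancing error terms, they argue that maximizing a smoothed derivative is slower than finding a zero crossing. They do not give a lower bound over a class of procedures, and their smoother function classes exclude a jump in the next derivative. In density estimation, van Eeden (1985) studied how discontinuities limit the integrated error of kernel estimators.

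The estimators are defined in Section 2. The theorems are stated in Section 3 and proved in Section 4.

## 2. Quadratic Criteria and Moving Contrasts.

We identify a function with the vector of its values at the design points and write $|\cdot|$ for the Euclidean norm.

Let $Q$ be a symmetric nonnegative definite $n\times n$ matrix. Let $\mathcal C$ be a nonempty compact subset of $[-B,B]\times[0,1]$, and let $\mathrm{pen}$ be a continuous function on $\mathcal C$. All three are nonrandom and may change with $n$. The first class of estimators consists of the minimizers $(\hat\beta,\hat\tau)$ of

$$\tfrac12(z-b\phi_t)^{\mathsf T}Q(z-b\phi_t)+\mathrm{pen}(b,t),\qquad (b,t)\in\mathcal C, \tag{4}$$

with ties broken lexicographically. The criterion of Eubank and Speckman has $Q=(I-S)^{\mathsf T}(I-S)$, and here the smoother matrix $S$ is arbitrary. Partial splines (Wahba, 1984) have $Q=I-S$, with $S$ the spline smoother. A centered Gaussian process model for the smooth part gives an inverse covariance matrix.

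For the second class, suppose that $\beta>0$ and $\tau\in(1/4,3/4)$. Let $u=(u_i)$ be a nonrandom, nonzero sequence, depending on $n$, with

$$u_{-i}=u_i,\qquad \sum_iu_i=0,\qquad u_i=0\ \text{ for } |i|>n/5 .$$

Let $\hat\tau$ maximize the moving contrast

$$Z(t_j)=\sum_iu_iz_{j+i} \tag{5}$$

over the design points in $[1/4,3/4]$. The contrast takes the value $\rho(t_j-\tau)$ at $z=\phi_\tau$, where

$$\rho(x)=\sum_iu_i(t_i-x)_+ .$$

The function $\rho$ is even and has compact support. Its Fourier transform is $-\hat u(\omega)/\omega^2$, where $\hat u(\omega)=\sum_iu_i\cos(\omega t_i)$. We will assume one of two conditions:

$$\hat u(\omega)\le0\quad\text{for all }\omega, \tag{A1}$$

$$\rho(0)=1,\qquad \sup_x|\rho(x)|=O(1),\qquad \sum_iu_i^2=O(1). \tag{A2}$$

Condition (A1) covers least squares with any moving-average smoother that reproduces straight lines and has half-width at most $n/10$. Indeed, write its residuals as $(Rz)_i=\sum_la_lz_{i+l}$, where $a\neq0$ and $\sum a_l=\sum la_l=0$, and discard those whose window leaves the design. Then $|R\phi_{t_j}|$ is the same for all design points in $[1/4,3/4]$. For each $b>0$, minimizing $|R(z-b\phi_{t_j})|^2$ therefore amounts to maximizing $\phi_{t_j}^{\mathsf T}R^{\mathsf T}Rz$. This is (5) with

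$$\hat u(\omega)=-\frac{\big|\sum_la_le^{\mathrm i\omega t_l}\big|^2}{4n\sin^2(\omega/2n)} .$$

Condition (A2) says that $Z(t_j)$ is unbiased for the change of slope of a broken line with its cusp at $t_j$, and has bounded mean and variance wherever the cusp lies. It holds for the difference of mirror-image one-sided local polynomial slope estimators with bandwidth $h\to0$, $nh^3\to\infty$. These are estimators of the kind proposed by Müller (1992).

Finally, let $K$ be an even Lipschitz function on $\mathbb R$ with compact support and integral one. By the *kernel estimator* we mean the least-squares estimator just described with

$$a_l=1\{l=0\}-k_l,\qquad k_l=K(t_l/h)\Big/\sum_iK(t_i/h).$$

Apart from the treatment of the boundary and the search over design points, this is the estimator of Eubank and Speckman for $\beta>0$. As they do, we put $\psi=\phi_0-K*\phi_0$ and $\tilde\psi=\psi-K*\psi$. We also set

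$$D=\int\psi'^2,\qquad b_K=\frac1D\int\psi^2,\qquad v_K=\frac1{D^2}\int\tilde\psi'^2 .$$

## 3. The Main Results.

The first theorem requires no structure of the smoother.

**THEOREM 1.** *Fix $\Delta\ne0$, $\sigma>0$ and $B<\infty$. There are $c>0$ and $n_0$, depending only on these three numbers, with the following property. For every $n\ge n_0$, every $f_0$, every closed interval $T\subset[1/4,3/4]$ of length $n^{-1/5}$ and every estimator defined by (4),*

$$\sup_{\beta\in[1,2],\ \tau\in T}\Big\{n^{4/5}E(\hat\tau-\tau)^2+n^{2/5}E(\hat\beta-\beta)^2\Big\}\ge c .$$

**REMARK 1.** The criterion may be chosen with knowledge of $\Delta$, $f_0$ and $T$. In particular, a bias correction built into the penalty cannot escape the bound.

The obstacle is not a lack of information. If $f_0$ is an unknown quadratic, fit parabolas on $[0,1/4]$ and $[3/4,1]$. Their difference estimates the coefficients of $\beta(t-\tau)+\Delta(t-\tau)^2/2$ at rate $n^{-1/2}$. This polynomial has exactly one zero with positive slope. The zero is $\tau$ and the slope is $\beta$, and both are smooth functions of the coefficients. Hence both can be estimated at rate $n^{-1/2}$.

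For moving contrasts, the bound holds for the location alone and at a single regression function.

**THEOREM 2.** *Let $\beta>0$, $\Delta\ne0$ and $\tau\in(1/4,3/4)$ be fixed, and let $f_0$ be a polynomial of degree at most two. Let $\hat\tau$ maximize (5).*

*(a) Under (A1), inequality (3) holds.*

*(b) Under (A2), $\liminf n^{4/5}E(\hat\tau-\tau)^2>0$.*

*In neither case does $n^{2/5}(\hat\tau-\tau)$ tend to zero in probability along any subsequence.*

The next theorem shows that $C_*$ is the right constant.

**THEOREM 3.** *Let $\beta>0$, $\Delta\neq0$, $\tau\in(1/4,3/4)$ and $f_0\in C^2[0,1]$. The kernel estimator with $h=dn^{-1/5}$, $d>0$, satisfies*

$$n^{4/5}E(\hat\tau-\tau)^2\to\frac1{\beta^2}\Big(\Delta^2b_K^2d^4+\frac{\sigma^2v_K}{d}\Big). \tag{6}$$

*The infimum of the right side over $K$ and $d$ is $C_*$. Moreover, $\hat\beta=Z(\hat\tau)/\rho(0)$, truncated to a fixed compact interval containing $\beta$, has mean squared error $O(n^{-2/5})$.*

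**REMARK 2.** The normal limit underlying (6) is due to Eubank and Speckman (1994, Theorem 2). We give a separate proof because we need convergence of moments. The infimum is approached by compactly supported approximations to

$$K_*(t)=\frac12\int_{|t|}^\infty\frac{J_1(x)}x\,dx,\qquad\text{with}\quad d^5=\frac{15\pi\sigma^2}{2\Delta^2},$$

where $J_1$ is the Bessel function of order one. The limiting values of $b_K$ and $v_K$ are $1/5$ and $6\pi/5$.

With the best bandwidth, the sample size needed for a given asymptotic risk is proportional to $v_Kb_K^{1/2}$. The Epanechnikov kernel has $b_K=5/54$ and $v_K\approx7.11$, so it needs about 28% more observations than the optimum.

**REMARK 3.** Theorem 1 concerns the pair $(\hat\tau,\hat\beta)$. For general $Q$ we do not claim a bound for either coordinate separately. The lower bounds also do not cover smoothers chosen from the data, or criteria that fit a multiple of $q_t$ along with $b\phi_t$.

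## 4. Proofs of Main Results.

Throughout, $\delta=n^{-1/5}$ and $\chi_\tau(t)=1\{t>\tau\}$. Thus $\partial_\tau q_\tau=-\phi_\tau$, and $\partial_\tau\phi_\tau=-\chi_\tau$ for almost every $\tau$.

Lemmas 1–3 prepare for Theorem 1. They rest on the familiar fact that the maximizer of a family of affine functions supplies a subgradient of the maximum (cf. Rockafellar, 1970). The mean fitted cusp must then satisfy an integrability condition, which we show to be incompatible with high accuracy.

In this part, write $T=[s,s+\delta]$ and let $g_{\beta,\tau}$ denote (2). Let $\eta^2$ be the supremum in Theorem 1. We may assume that $\eta\le1$ and that $n$ is large. All constants depend only on $\Delta$, $\sigma$ and $B$. For $x\in\mathbb R^n$, let $m(x)$ be the expectation of the vector $\hat\beta\phi_{\hat\tau}$ when $z=x+\varepsilon$.

**LEMMA 1.** *The function $m$ is continuous and depends on $x$ only through $Qx$, and $Qm$ is a gradient. If $\beta\in[1,2]$, $\tau\in T$ and $|x-g_{\beta,\tau}|\le4$, then*

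$$m(x)=\beta\phi_\tau+\alpha_1\phi_\tau+\alpha_0\chi_\tau+\xi, \tag{7}$$

*where $|\alpha_1|\le C_1\eta\delta$, $|\alpha_0|\le C_1\eta\delta^2$ and $|\xi|\le C_1\eta\delta^{1/2}$.*

**PROOF.** The estimator attains the maximum in

$$F(z)=\max_{(b,t)\in\mathcal C}\Big\{b\phi_t^{\mathsf T}Qz-\tfrac12b^2\phi_t^{\mathsf T}Q\phi_t-\mathrm{pen}(b,t)\Big\},$$

so it is a bounded function of $Qz$. This gives the first two assertions. The function $F$ is convex and Lipschitz, with gradient $\hat\beta Q\phi_{\hat\tau}$ almost everywhere. Hence $\nabla_xEF(x+\varepsilon)=Qm(x)$.

With $U=\hat\tau-\tau$,

$$\hat\beta\phi_{\hat\tau}-\beta\phi_\tau=(\hat\beta-\beta)\phi_\tau-\hat\beta U\chi_\tau+\hat\beta(\phi_{\hat\tau}-\phi_\tau+U\chi_\tau).$$

The last vector in parentheses has at most $n|U|+1$ nonzero entries, each bounded by $|U|$. Its norm is therefore at most $n^{1/2}|U|^{3/2}+|U|$. The likelihood ratio of mean $x$ to mean $g_{\beta,\tau}$ has a bounded fourth moment under the latter. By Hölder's inequality, under mean $x$,

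$$E|\hat\beta-\beta|\le C\eta\delta,\qquad E|U|\le C\eta\delta^2,\qquad E|U|^{3/2}\le C\eta\delta^3 .$$

Since $|\hat\beta|\le B$ and $n^{1/2}\delta^3=\delta^{1/2}$, (7) follows. ∎

An arbitrary $Q$ may magnify the remainder $\xi$ enormously. We therefore replace it by a bounded matrix.

**LEMMA 2.** *There is a $\lambda>0$ such that $P=Q(Q+\lambda I)^{-1}$ satisfies $\max_{\tau\in T}|P\phi_\tau|=1$.*

**PROOF.** Let $P_0$ be the orthogonal projection onto the range of $Q$. By Lemma 1,

$$m(g_{2,s})=m(g_{1,s}+P_0\phi_s).$$

If $|P_0\phi_s|\le1$, we may apply (7) to both sides and obtain $|\phi_s|\le C\delta n^{1/2}$. This is false for large $n$, because $s\le3/4$. Hence $|P_0\phi_s|>1$. The maximum in the lemma is continuous in $\lambda$, exceeds one for small $\lambda$, and tends to zero as $\lambda\to\infty$. ∎

Write $\langle x,y\rangle=x^{\mathsf T}Py$ and $\|x\|^2=\langle x,x\rangle$. The eigenvalues of $P$ lie in $[0,1]$, so $\|x\|\le|x|$. Put

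$$A_0=\max_T\|\chi_\tau\|,\qquad A_1=\max_T\|\phi_\tau\|,\qquad A=2A_0+|\Delta|A_1,$$

$$r=C_1\eta\,(\delta A_1+\delta^2A_0+\delta^{1/2}).$$

**LEMMA 3.** *For every closed polygonal path $(\beta,\tau,w)$ in $[1,2]\times T\times\{w\in\mathbb R^n:|w|\le1\}$,*

$$\Big|\oint\beta\langle\phi_\tau,dw\rangle-\Delta\oint\beta\|\phi_\tau\|^2d\tau\Big|\le r\oint\big(A_1|d\beta|+A|d\tau|+\|dw\|\big).$$

**PROOF.** Let $x_0=f_0+\Delta q_s$ and $x(y)=y-P(y-x_0)$. Since $(I-P)Q=\lambda P$, the gradient of $EF(x(y)+\varepsilon)$ with respect to $y$ is $\lambda Pm(x(y))$. Consequently

$$\oint\langle m(x(y)),dy\rangle=0 \tag{8}$$

along the path $y=g_{\beta,\tau}+w$. On this path,

$$x(y)-g_{\beta,\tau}=(I-P)w-\beta P\phi_\tau+\Delta\int_s^\tau P\phi_t\,dt .$$

By Lemma 2, this has Euclidean norm at most $3+|\Delta|\delta\le4$. Lemma 1 then gives $\|m(x(y))-\beta\phi_\tau\|\le r$, and (8) yields

$$\Big|\oint\langle\beta\phi_\tau,dy\rangle\Big|\le r\oint\|dy\|.$$

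Now substitute $dy=d(\beta\phi_\tau)-\Delta\phi_\tau\,d\tau+dw$. On the left, $\oint\langle\beta\phi_\tau,d(\beta\phi_\tau)\rangle=0$. On the right, use $d(\beta\phi_\tau)=\phi_\tau\,d\beta-\beta\chi_\tau\,d\tau$. ∎

**PROOF OF THEOREM 1.** We apply Lemma 3 to three rectangles.

First fix a $\tau$ with $|P\phi_\tau|=1$. Let $\beta$ range over $[1,2]$ and $w$ over the segment from $0$ to $P\phi_\tau$. Since $\langle\phi_\tau,P\phi_\tau\rangle=1$,

$$1\le2r(A_1+1). \tag{9}$$

Next take $w=0$ and the boundary of $[1,2]\times T$. This gives

$$|\Delta|\int_T\|\phi_\tau\|^2d\tau\le2r(A_1+\delta A). \tag{10}$$

For the third rectangle, choose $T'=[t,t+\delta^2]\subset T$ containing a point at which $\|\chi_\tau\|=A_0$. The averages of $\chi_\tau$ over $T'$ and over $T$ are

$$\bar\chi=\delta^{-2}(\phi_t-\phi_{t+\delta^2}),\qquad \chi^*=\delta^{-1}(\phi_s-\phi_{s+\delta}).$$

Their difference has at most $n\delta+1$ nonzero entries, all in $[-1,1]$. Thus $w_0=\delta^2(\bar\chi-\chi^*)/2$ satisfies $|w_0|\le1$, and also $\|w_0\|\le\delta^2A_0$. Take $\beta=1$, let $\tau$ range over $T'$, and let $w$ range over the segment from $0$ to $w_0$. Lemma 3 gives

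$$|\langle\bar\chi,\bar\chi-\chi^*\rangle|\le4r\delta^{-2}(A+A_0).$$

Furthermore $\|\bar\chi\|\le A_0$, $\|\chi^*\|\le2A_1/\delta$ and $A_0\le\|\bar\chi\|+(n\delta^2+1)^{1/2}$. Therefore

$$A_0^2\le4A_0A_1/\delta+8r\delta^{-2}(A+A_0)+4\delta^{-3}.$$

If $A_0\ge A_1$, then $A\le CA_0$, and solving the quadratic inequality gives

$$\delta^2A_0\le C(\delta A_1+r+\delta^{1/2}). \tag{11}$$

If $A_0<A_1$, then (11) is trivial.

Suppose now that $\eta$ is below a sufficiently small constant. The multiple of $\delta^2A_0$ contained in $r$ can be absorbed into the left side of (11), so

$$\delta^2A_0\le C(\delta A_1+\delta^{1/2}),\qquad r\le C\eta(\delta A_1+\delta^{1/2}).$$

If $A_1\le\delta^{-1/2}$, then (9) gives $1\le C\eta$, which is false. Hence $A_1>\delta^{-1/2}$, and it follows that

$$A_0\le CA_1/\delta,\qquad r\le C\eta\delta A_1 .$$

The function $\tau\mapsto\|\phi_\tau\|$ has maximum $A_1$ and Lipschitz constant at most $A_0$ on $T$. It is therefore at least $A_1/2$ on an interval of length $\delta/C$. So the left side of (10) is at least $\delta A_1^2/C$, while the right side is at most $C\eta\delta A_1^2$. This is impossible for small $\eta$. ∎

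We turn to Theorem 2, and constants may now depend on $g$ and on the bounds in (A2). The contrast can be arbitrarily irregular, so $Z$ itself need not admit a useful Taylor expansion. We first separate its low frequencies. Band-limited approximation of a change-point is also used in the minimax lower bounds of Goldenshluger, Tsybakov and Zeevi (2006) and Wishart (2011).

Let $\kappa$ be an even Schwartz function whose Fourier transform takes values in $[0,1]$, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Omega=n^{3/8}$, $\kappa_n(x)=\Omega\kappa(\Omega x)$ and $\tilde\rho=\rho*\kappa_n$. Define

$$M_0=\tilde\rho(0),\qquad M_2=-\tilde\rho''(0),\qquad v^2=\frac{\sigma^2}n\int(\tilde\rho''')^2,\qquad \Gamma^2=\Delta^2M_0^2+v^2 .$$

Here $v>0$, because $\hat u$ is a nonzero trigonometric polynomial. We have $\tilde\rho'(0)=0$, and the Cauchy–Schwarz inequality gives

$$|\tilde\rho''(x)+M_2|\le\sigma^{-1}v\,(n|x|)^{1/2}. \tag{12}$$

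**LEMMA 4.** *Up to an error $o(1)$ in total variation, the $Z(t_j)$ are jointly distributed as $Y(t_j)+W_2(t_j)$, where*

$$Y'(t)=\beta\tilde\rho'(t-\tau)+\Delta\tilde\rho(t-\tau)+W_1'(t).$$

*Here $W_1$ and $W_2$ are independent, centered, stationary Gaussian processes on $\mathbb R$ and $n^{-1}\mathbb Z$ respectively, and $Y-W_1$ is nonrandom. The process $W_1$ is smooth, with $\operatorname{Var}W_1'(t)=v^2$ and $\operatorname{Var}W_1''(t)\le4\Omega^2v^2$.*

**PROOF.** Convolution with $\kappa$ reproduces polynomials, so $\phi_0*\kappa-\phi_0$ and $q_0*\kappa-q_0$ are bounded and rapidly decreasing. By scaling, uniformly in $x$,

$$\sum_{j\in\mathbb Z}(\phi_x*\kappa_n-\phi_x)^2(t_j)\le Cn\Omega^{-3}\to0, \tag{13}$$

and the same holds for $q_x$. Extend $g$ to $\mathbb R$ by (2). Replacing $g$ by $g*\kappa_n$ then changes the law of $z$ by $o(1)$ in total variation. After this replacement, the mean of $Z(t)$ is $\sum_iu_i(g*\kappa_n)(t+t_i)$. Its derivative is $\beta\tilde\rho'(t-\tau)+\Delta\tilde\rho(t-\tau)$, since $f_0$ contributes only a constant to the mean.

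The noise in (5) is stationary, with spectral density $\sigma^2\hat u^2/(2\pi n)$ on $[-\pi n,\pi n]$. Multiply this density by $\hat\kappa_n^2$ to define $W_1$, and by $1-\hat\kappa_n^2$ to define $W_2$. The variance assertions follow from Parseval's identity and the support of $\hat\kappa_n$. ∎

**LEMMA 5.** *For large $n$, $\Gamma\ge\gamma\delta^2\beta|M_2|$. Under (A1) we may take $\gamma=C_*^{1/2}$, and under (A2) some constant $\gamma>0$.*

**PROOF.** Under (A1), the function $\varsigma(\omega)=-\hat u(\omega)\hat\kappa_n(\omega)/(2\pi\omega^2)$ is nonnegative, and

$$M_0=\int\varsigma,\qquad M_2=\int\omega^2\varsigma>0,\qquad v^2=\frac{2\pi\sigma^2}n\int\omega^6\varsigma^2 .$$

Pass to the reciprocal frequency $x=1/\omega$. Then $p(x)=x^{-4}\varsigma(1/x)/M_2$ is a probability density, and

$$\frac{\Gamma^2}{M_2^2}=\Delta^2\Big(\int x^2p\Big)^2+\frac{2\pi\sigma^2}n\int p^2 .$$

This is the variational problem of Hodges and Lehmann (1956) and Epanechnikov (1969). Define $\ell>0$ by $\int x^2p=\ell^2/5$, and let $p_\ell(x)=\frac3{4\ell}(1-x^2/\ell^2)_+$. Then

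$$\int pp_\ell\ge\frac3{5\ell}=\int p_\ell^2,$$

so $\int p^2\ge3/(5\ell)$ by the Cauchy–Schwarz inequality. Consequently

$$\frac{\Gamma^2}{M_2^2}\ge\min_{\ell>0}\Big\{\frac{\Delta^2\ell^4}{25}+\frac{6\pi\sigma^2}{5n\ell}\Big\}=\beta^2C_*\delta^4. \tag{14}$$

Under (A2), the Cauchy–Schwarz inequality and (13) give $\sup|\tilde\rho-\rho|\to0$. Thus $\tilde\rho$ is uniformly bounded and $M_0\to1$. Integrating (12) twice over $[0,\delta]$ and using $n\delta^5=1$, we find

$$\tfrac12\delta^2|M_2|\le|\tilde\rho(\delta)-M_0|+Cv\le C(1+v)\le C\Gamma .\qquad∎$$

**LEMMA 6.** *Let $G=Y'(\tau)$. Then $G$ is normal with $EG^2=\Gamma^2$, and for each fixed $L$,*

$$\sup_{|x|\le L\delta^2}|Y'(\tau+x)-G+\beta M_2x|=o_p(\Gamma).$$

**PROOF.** We have $G=\Delta M_0+W_1'(\tau)$. For $|x|\le L\delta^2$, (12) and Lemma 5 give

$$|\tilde\rho'(x)+M_2x|\le Cv\delta^{1/2},\qquad |\tilde\rho(x)-M_0|\le C\Gamma\delta^2.$$

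The oscillation of $W_1'$ on this range is at most the integral of $|W_1''|$ over it. The expectation of that integral is at most $4L\delta^2\Omega v=o(v)$. ∎

**PROOF OF THEOREM 2.** Put $X_n=(\hat\tau-\tau)/\delta^2$. We show that every subsequential limit in distribution $X$ has $EX^2\ge\gamma^2$. All the assertions then follow from tightness and Fatou's lemma. We may assume that $EX^2<\infty$ and use the representation in Lemma 4.

Fix $\theta\in(0,1)$ and let $N_n=\theta\gamma G/\Gamma$. Along a further subsequence, $(X_n,N_n)$ converges in distribution to some $(X,N)$. The $N_n$ are normal, so $EN^2=\theta^2\gamma^2$.

Now fix $L>0$. Let $t^*$ be the point of $n^{-1}\mathbb Z$ nearest to $\tau+\delta^2N_n$, and put

$$H(t)=-\tfrac12\beta M_2(t-t^*)^2 .$$

Let $t^*+\delta^2V_n$ maximize $H+W_2$ over the lattice points in the window $|t-t^*|\le L\delta^2$, with ties broken uniformly at random. The process $W_2$ is independent of $W_1$, and its law is invariant under lattice translations and reflection. Hence $V_n$ is symmetric, independent of $N_n$, and bounded by $L$.

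By Lemmas 5 and 6, uniformly on the window,

$$(Y-H)'(t)=G-\beta M_2(t^*-\tau)+o_p(\Gamma)=G\Big(1-\frac{\theta\gamma\delta^2\beta M_2}{\Gamma}\Big)+o_p(\Gamma).$$

The factor in parentheses is at least $1-\theta$. Also $G/\Gamma$, being normal with second moment one, is bounded away from zero in probability. With probability tending to one, therefore, the window lies in $[1/4,3/4]$ and $Y-H$ is strictly monotone on it, in the direction given by the sign of $N_n$.

Suppose in addition that $\hat\tau$ lies in the window. Adding the inequalities that define the two maximizers gives

$$(Y-H)(\hat\tau)\ge(Y-H)(t^*+\delta^2V_n),$$

and so $N_n(\hat\tau-t^*-\delta^2V_n)\ge0$. Pass to a joint limit $(X,N,V)$. The portmanteau theorem shows that

$$N(X-N)\ge NV\quad\text{almost surely on }\{|X-N|<L\}.$$

Since $E(NV)=0$ and $|V|\le L$,

$$E\big[N(X-N);\,|X-N|<L\big]\ge-E\big[|N|\,|X-N|;\,|X-N|\ge L\big].$$

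The law of $(X,N)$ does not depend on $L$, so we may let $L\to\infty$ and obtain $E(NX)\ge EN^2$. The Cauchy–Schwarz inequality gives $EX^2\ge\theta^2\gamma^2$. Finally let $\theta\uparrow1$. ∎

**PROOF OF THEOREM 3.** For the kernel estimator, $u_i$ vanishes when $|t_i|>Ch$, and

$$n(u_{i+1}-u_i)=1\{i\ge0\}-\sum_{l\le i}(2k-k*k)_l=\tilde\psi'(t_i/h)+O\big(1/(nh)\big), \tag{15}$$

where derivatives are taken from the right. Hence $u_i=h\tilde\psi(t_i/h)+O(1/n)$. Since $(\psi*\psi)''=\tilde\psi$ and $\tilde\psi(0)=-D$, summation gives

$$\rho(x)=nh^3\{(\psi*\psi)(x/h)+o(1)\}\quad\text{uniformly in }x,$$

$$\rho'(x)=-Dnhx+O(nx^2+h)\quad\text{for }|x|\le h .$$

Extend $Z$ between design points as $\mu+W$, where $\mu(t)=\sum_iu_ig(t+t_i)$ and $W$ interpolates the noise linearly. Then

$$\mu(t)=\beta\rho(t-\tau)+\int\rho(t-x)\{\Delta\chi_\tau(x)+f_0''(x)\}\,dx=\beta\rho(t-\tau)+O(nh^4),$$

$$\mu'(t)=\beta\rho'(t-\tau)+\Delta\rho(t-\tau)+o(nh^3).$$

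The second relation uses $\int\rho'=0$, $\int|\rho'|=O(nh^3)$ and the uniform continuity of $f_0''$.

We have $\operatorname{Var}W(t)=O(nh^3)$ and $\operatorname{Var}W'(\tau)=\sigma^2nh\{\int\tilde\psi'^2+o(1)\}$. The sequence (15) is bounded and has bounded total variation, so

$$\operatorname{Var}\{W'(\tau+x)-W'(\tau)\}\le C(n|x|+1).$$

Apply the normal tail bound at each design point. Outside an event of probability $O(n^{-2})$, we then have $\max|W|=o(nh^3)$ and, uniformly in $x$,

$$|W'(\tau+x)-W'(\tau)|\le C\{(n|x|+1)\log n\}^{1/2}=o\big(nh(|x|+h^2)\big).$$

Work outside this event, fix a small $\epsilon>0$, and put $U=\hat\tau-\tau$. The function $\psi*\psi$ has its unique maximum at zero, so $|U|\le\epsilon h$ for large $n$. For $|x|\le2\epsilon h$, the preceding estimates give

$$Z'(\tau+x)=\beta Dnh\big\{U^*-x+O(\epsilon)(|x|+h^2)\big\},\qquad U^*=\frac{\Delta b_Kh^2}{\beta}+\frac{W'(\tau)}{\beta Dnh}. \tag{16}$$

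Within distance $1/n$ of $\hat\tau$, the derivative $Z'$ takes both a nonnegative and a nonpositive value. It follows that $|U-U^*|\le C\epsilon(|U^*|+h^2)$. The exceptional event contributes $o(h^4)$ to $E(U-U^*)^2$, and $\epsilon$ is arbitrary. Hence $E(U-U^*)^2=o(h^4)$, and computing $EU^{*2}$ proves (6).

Integrating (16), we also obtain

$$Z(\hat\tau)-\beta\rho(0)=W(\tau)+O(nh^4+nhU^{*2})$$

outside the exceptional event. Division by $\rho(0)$, which is of exact order $nh^3$, proves the assertion about $\hat\beta$.

It remains to find the infimum. The limit in (6) does not involve $f_0$, so it is at least $C_*$ by Theorem 2. For the reverse inequality we use the formula (Watson, 1944, Section 13.42)

$$\int_0^\infty\frac{J_1(x)}x\sin(\omega x)\,dx=\omega-(\omega^2-1)_+^{1/2},\qquad\omega>0 .$$

Integration by parts gives $1-\hat K_*(\omega)=(1-\omega^{-2})_+^{1/2}$. Let $\psi_*$ have Fourier transform $-(1-\hat K_*)/\omega^2$. Then $\psi_*'$ has a unit jump at zero, and $\psi_*''=-K_*$ elsewhere.

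Choose an even, smooth, compactly supported $\vartheta$ that equals one near zero, and set $\psi_\nu(t)=\psi_*(t)\vartheta(t/\nu)$ for $\nu\ge1$. Define $K_\nu=-\psi_\nu''$ off the origin and extend it by continuity. This kernel is even and Lipschitz, has compact support and integral one, and has $\psi_\nu$ as its function $\psi$. Furthermore,

$$\hat\psi_\nu(\omega)=\frac1{2\pi}\int\hat\psi_*(\omega-y/\nu)\,\hat\vartheta(y)\,dy$$

is bounded in absolute value by $C/(1+\omega^2)$ and converges pointwise to $\hat\psi_*(\omega)$. Parseval's identity, dominated convergence and the substitution $x=1/\omega$ now give

$$b_{K_\nu}=\frac{\int\hat\psi_\nu^2}{\int\omega^2\hat\psi_\nu^2}\to\frac{4/15}{4/3}=\frac15,\qquad v_{K_\nu}=\frac{2\pi\int\omega^6\hat\psi_\nu^4}{\big(\int\omega^2\hat\psi_\nu^2\big)^2}\to2\pi\,\frac{16/15}{16/9}=\frac{6\pi}5 .$$

With these values, the minimization over $d$ in (6) is the one carried out in (14), and its value is $C_*$. ∎
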